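# Outlier-Robust Linear Causal Discovery with Dimension-Free Error, with Application to Prescriptive Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescriptive pricing learns a causal demand model from sales records and then optimizes prices against it. We study how much damage corrupted records can do. The model consists of linear equations on an unknown acyclic graph, driven by exogenous binary and continuous factors. An adversary replaces a small fraction ε of the records, and error is aggregated over all standardized equations. We assume that the noises are symmetric and sub-exponential with excess kurtosis bounded away from zero, that the factors are sub-exponential with known second moments, and that no equation is nearly deterministic. A polynomial-time algorithm then attains error O(ε log⁵(1/ε)), whatever the number of variables and the density of the graph. The noise laws need not be known, and order ε is unavoidable. For Laplace noise, we show that the error is locally equivalent to total variation distance. The estimate may contain weak cycles. Assuming the Unique Games Conjecture and NP ⊄ BPP, no polynomial-time algorithm with acyclic output has a dimension-free error that vanishes with ε. We also show that the causal conclusions can fail when binary variables are not known to be exogenous.

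## 1 Introduction

Prescriptive pricing has two stages. It first learns how prices and objective factors, such as season and weather, determine sales. It then maximizes the predicted profit. For the first stage, Wei *et al.* [2018] proposed a mixed causal model with linear equations for continuous variables and logistic equations for binary ones. They chose Laplace noise partly because the resulting absolute-deviation score resists outliers.

Three issues stand between this motivation and a guarantee. First, outliers may be *arbitrary*. In causal discovery a response is also a regressor, and one bad regressor value can ruin an absolute-deviation fit [Rousseeuw and Leroy, 1987]. Second, a retailer has many products, so the error should *not grow with their number*. Third, the method should be *efficient* although the graph is unknown.

Non-Gaussian noise identifies a linear causal model through independent component analysis (ICA) [Comon, 1994; Shimizu *et al.*, 2006]. Later work treats mixed data [Zeng *et al.*, 2022], heavy tails [Leyder *et al.*, 2023], misspecified noise [Chaudhuri *et al.*, 2025] and finite samples [Deng *et al.*, 2026]. Robustness guarantees exist for binary Bayesian networks [Cheng *et al.*, 2018] and for linear equations [Sankararaman *et al.*, 2020] when the graph is given.

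The closest results concern robust ICA. Kothari and Steurer [2017] recover each component with error $\varepsilon^{\Omega(1)}$, a guarantee that deteriorates with the dimension when summed over components. Jia *et al.* [2023] obtain total error $O(\varepsilon)$ for one source law, the uniform law on a cube. We know of no earlier dimension-free bound on the total error for general sources, or for causal discovery with an unknown graph.

Our contributions, under the assumptions of Section 2, are as follows.

**Robust identifiability:** For Laplace noise, small total variation distances between models are equivalent to structural error, with constants independent of the graph and its size (Theorem 1). The restriction on binary variables cannot simply be dropped (Theorem 2).

**Robust causal inference:** A polynomial-time algorithm attains total error $O(\varepsilon\log^5(1/\varepsilon))$ with unknown noise laws (Theorem 3). It needs no sparsity, faithfulness or causal order. The same bound holds for ICA.

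**The cost of acyclicity:** Under standard complexity assumptions, no efficient algorithm can give such a bound and also return an acyclic graph (Theorem 4).

**Pricing:** The possibly cyclic estimate still predicts the effect of price changes, and it gives the exact graph when edges are strong enough (Section 4).

The paper is theoretical and reports no experiments.

## 2 Mixed Causal Modeling

Let $X\in\mathbb R^D$ collect continuous variables such as prices, sales and guest flow. Let $G\in\mathbb R^m$ collect the observed exogenous factors. It may contain a constant, binary dummies and continuous variables, dependent in any way. Binary variables with no descendant in $X$ can be discarded. We assume

$$X=BX+B'G+\mathrm{diag}(b)\,e, \tag{1}$$

where $B$ is supported on an unknown directed acyclic graph (DAG) and $b_i>0$. Put $W=\mathrm{diag}(b)^{-1}(I-B)$ and $F=\mathrm{diag}(b)^{-1}B'$. Then

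$$e=WX-FG,\qquad X=Ae+\Gamma G,\qquad A=W^{-1},\quad \Gamma=AF.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. Row $i$ of $A$ is $A_i$.

* **(A1)** The $e_i$ are independent of each other and of $G$. They are symmetric with variance one, and $\|e_i\|_p\le Kp$ for all $p\ge2$. The excess kurtosis $\kappa_i=\mathbb Ee_i^4-3$ satisfies $|\kappa_i|\ge\gamma>0$.
* **(A2)** $\|v^TG\|_p\le Kp|v|$ for all $v$ and all $p\ge2$, and $\|\mathbb EGG^T-I\|\le\omega$.
* **(A3)** $|A_i|\le\rho\,b_i$ for every $i$.

Laplace noise satisfies (A1), and different equations may have different noise laws. In (A2), $\omega$ measures how accurately the factors have been whitened. One can take $\omega=0$ if their second moments are known. Condition (A3) says that, given $G$, the standard deviation of each variable is at most $\rho$ times that of its own noise. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\gamma$.

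An **ε-corrupted sample** is obtained from $N$ independent records $(X,G)$ by replacing at most $\varepsilon N$ of them. The adversary sees all records and knows the model.

**Definition 1 (Structural Error)** *The error of a system $(\hat W,\hat F)$ is*

$$d=\big(\mathbb E\,|\hat WX-\hat FG-e|^2\big)^{1/2}.$$

*Writing $\hat WX-\hat FG=e+\Delta e+SG$, we have $d^2=\|\Delta\|_F^2+\mathbb E|SG|^2$.*

Thus $d^2$ is the *sum*, over all $D$ equations, of the mean squared errors of the standardized residuals.

### 2.1 Robust Identifiability of the Causal Model

**Theorem 1** *Consider two models of the form (1) with Laplace noise, on arbitrary DAGs. Suppose that they share the law of $G$, that (A2) holds with $\omega=0$, and that both satisfy (A3). Let $d$ be the error of the second system under the first model, and let TV be the total variation distance between their laws. Then*

$$c\min\{d,1/\rho\}\le \mathrm{TV}\le 2d.$$

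*The upper bound holds for any invertible $W$, acyclic or not.*

The proof is in Appendix B. When the law of $G$ is known and $\varepsilon\le c/\rho$, any such model within distance $\varepsilon$ of the corrupted law therefore has error $O(\varepsilon)$.

No method does better. Take one variable and two scales whose ratio is $1+\varepsilon/200$. Then $\mathrm{TV}\le\varepsilon/100$. By coupling and Markov's inequality, the adversary can turn a sample of one model into a sample of the other with probability 0.99.

The threshold $1/\rho$ is also of the right order. Compare $X_1=e_1$, $X_2=X_1+se_2$ with the same model after exchanging $X_1$ and $X_2$. Both have $\rho=\sqrt{1+s^2}/s$. Up to order and sign, their residuals differ by $d=s$, so $\mathrm{TV}\le2s$. Yet their causal directions are opposite.

### 2.2 Binary Variables of Unknown Position

The full model of Wei *et al.* [2018] also allows binary variables to lie between continuous ones. If their position is unknown, no analogue of Theorem 1 holds.

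**Theorem 2** *For every $\varepsilon>0$ there are two fully observed acyclic models on a price $P$, sales $Q$ and finitely many binary variables, with the following properties.*

1. *Continuous equations are linear with Laplace noise and binary equations are logistic, both with intercepts. Each continuous variable has standard deviation at most three times that of its noise.*
2. *The two laws are within total variation distance $\varepsilon$.*
3. *In the first model the price has no effect on sales. In the second, $\mathbb E[Q\mid do(P=p)]$ varies by at least $1/2$.*

The same binary variables act as confounders in one model and as mediators in the other. Appendix C gives the construction.

## 3 Causal Inference

### 3.1 An Estimating Statistic with Bounded Covariance

Let $h(t)=t^3-3t$. For a candidate residual vector $r$, let $T(r)$ list

$$h(r_i)\,r_k\ \ (i\ne k),\qquad r_i^2-1,\qquad r_iG_l. \tag{2}$$

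For $r=e+z$ with $z=\Delta e+SG$, call $\delta=(\|\Delta\|_F^2+\|S\|_F^2)^{1/2}$ the *size* of $z$. Let $\mathcal J(\Delta,S)$ list, in the order of (2),

$$\kappa_i\Delta_{ki},\qquad 2\Delta_{ii},\qquad S_{il}.$$

**Lemma 1** *Assume (A1), (A2) and $\delta,\omega\le1$. For every unit vector $v$ and every $p\ge2$,*

$$\|v^TT(e)\|_p\le Cp^5,\qquad \|v^T(T(r)-T(e))\|_2\le C\delta,$$
$$|\mathbb ET(r)-\mathcal J(\Delta,S)|\le C\delta(\delta+\omega).$$

*Moreover, $\mathbb ET(e)=0$ and $\mathbb ET(e)T(e)^T$ is block diagonal. Its blocks are $\kappa_i+2$, copies of $\mathbb EGG^T$, and, for each pair $i<k$,*

$$\begin{pmatrix}\mathbb Eh(e_i)^2&\kappa_i\kappa_k\\ \kappa_i\kappa_k&\mathbb Eh(e_k)^2\end{pmatrix}.$$

The proof is in Appendix A.2. The mean of $T$ displays every coefficient error, while its variance in each direction stays bounded. Its covariance depends only on moments of single noises, which are easy to estimate robustly. One robust mean computation therefore corrects all equations together.

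### 3.2 Robust Inference

**Theorem 3** *Assume (A1) and (A2) with $\varepsilon,\omega\le c$. Let $\lambda$ bound $\|A\|$, $\|A^{-1}\|$ and $\|\Gamma\|_F$. Given these parameters and an ε-corrupted sample of size $N\ge((D+m)/\varepsilon)^C$, Algorithm 1 uses $\mathrm{poly}(N,\log\lambda)$ arithmetic operations. With probability at least 0.9, the following hold.*

1. *Up to the order and signs of its rows, the output of Steps 1–3 has error*
$$d\le\xi:=C\big(\varepsilon\log^5(1/\varepsilon)+\sqrt{\varepsilon\omega}\big).$$
*This part holds for every invertible $A$.*
2. *If the graph is acyclic, (A3) holds with a given $\rho$, and $\xi\le1/(16\rho)$, then Step 4 finds the correct order and signs.*

**Algorithm 1** Robust causal inference

```
Input:  corrupted records (X, G)
Output: a system (Ŵ, F̂), with residuals r = ŴX − F̂G
1: Alternate robust regression on G and robust whitening of the residuals.
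2: Robustly estimate the fourth Hermite tensor of the residuals.
   Decompose it and rotate the residuals onto its components.
3: Repeat O(log 1/ε) times: estimate the mean of T(r) with weights from
   a semidefinite program, and subtract the indicated errors.
4: Assign residuals to variables by a perfect matching on the large
   entries of the inverse of Ŵ.
```

Appendix A specifies and analyzes each step. Several ingredients are borrowed:

* Iterated robust estimation and whitening come from Diakonikolas *et al.* [2016] and Cheng *et al.* [2019].
* Robust estimation of Hermite tensors appears in Kane [2021].
* Random contractions and power iterations follow Schramm and Steurer [2017] and Anandkumar *et al.* [2014].

The new work is to control the sum of errors at every step, and to reach a nearly linear rate without knowing the noise laws.

### 3.3 The Cost of Acyclicity

The support of $\hat W$ need not be acyclic. With unlimited time this can be repaired. For example, without $G$, minimize $\|W'\hat W^{-1}-I\|_F$ over acyclic $W'$ by enumerating orders. For small $d$, the true $W$ gives a value of at most $2d$, so the minimizer has error at most $4d$.

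**Theorem 4** *Assume the Unique Games Conjecture and NP ⊄ BPP. Let $f(\varepsilon)\to0$ as $\varepsilon\to0$. Consider models with Laplace noise, no factors and $\rho,\lambda\le2$. There is no algorithm that, for every small fixed $\varepsilon$, runs in time $\mathrm{poly}(D)$ on ε-corrupted samples and returns, with probability 2/3, a matrix $\hat W$ with acyclic off-diagonal support and $d\le f(\varepsilon)$.*

Reductions from feedback arc set to structure learning go back to Chickering [1996]. We use the following result of Guruswami *et al.* [2011]. Take a digraph whose arc weights sum to one. Under the Unique Games Conjecture, for every $\theta>0$ it is NP-hard to distinguish whether some acyclic subgraph has weight at least $1-\theta$ or all have weight at most $1/2+\theta$.

**Proof:** Fix a small $\varepsilon$ and put $\theta=(\varepsilon/100)^2$. If arc $k\to i$ has weight $w_{ik}$, set $B^\circ_{ik}=\sqrt{w_{ik}}/4$ and $W^\circ=I-B^\circ$. Simulate records $X=(W^\circ)^{-1}e$, to the polynomial precision that the algorithm reads, and run it.

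In the first case, deleting arcs leaves an acyclic $B$ with $\|B-B^\circ\|_F\le\sqrt\theta/4$. The model $W=I-B$ has $\|W\|\le5/4$ and $\|A\|\le4/3$, so it is admissible. Since $\|W^\circ A-I\|_F\le\sqrt\theta/3$, Theorem 1 bounds the distance between the two laws by $\varepsilon/100$. With probability 0.99, the simulated sample is thus an ε-corruption of a sample from $W$. If the algorithm succeeds, then

$$\|\hat W-W^\circ\|_F\le\tfrac54f(\varepsilon)+\tfrac14\sqrt\theta\le\tfrac18 .$$

The arcs outside the support of $\hat W$ then weigh at most $16/64=1/4$. We have found an acyclic subgraph of weight at least $3/4$. This can be checked, and it is impossible in the second case. ■

## 4 Application to Prescriptive Pricing

Let $J$ index the prices. The mean outcome $x$ of setting them to $p$, when $G=g$, solves

$$x_J=p,\qquad (Wx-Fg)_{J^c}=0.$$

Define $\hat x$ by the same equations with $(\hat W,\hat F)$. The vector $u=Wx-Fg$ measures the price change in noise standard deviations. Put $\Lambda=\|A_{JJ}^{-1}A_{J\cdot}\|$, which equals one when no other coordinate of $X$ causes a price.

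**Corollary 1** *Suppose $d\Lambda\le1/2$. Then $\hat x$ is well defined, and for every $a\in\mathbb R^D$,*

$$|a^T(\hat x-x)|\le2\,s(a)\,\big(d\,|u|+|Sg|\big).$$

*Here $s(a)$ is the standard deviation of $a^TX$ under the intervention, given $G$, and $\mathbb E|SG|^2\le d^2$.*

**Proof:** Let $\hat u=W\hat x-Fg$. The equations for $\hat x$ give $\hat u_{J^c}=-(\Delta\hat u+Sg)_{J^c}$. The vector $\hat x-x=A(\hat u-u)$ vanishes on $J$, and $u_{J^c}=0$. Hence $|\hat u-u|\le\Lambda|\hat u_{J^c}|$, and so

$$|\hat u_{J^c}|\le2(d|u|+|Sg|).$$

Taking $p=0$ and $g=0$ shows that the linear system for $\hat x$ is nonsingular. Finally, $\hat x-x$ is the response of the intervened model to the noise vector $\hat u_{J^c}$. Apply Cauchy–Schwarz. ■

Gross profit has the form $a^TX$, where $a$ places each product's margin on its sales coordinate. On any finite menu of price vectors, maximizing the predicted profit therefore loses at most twice the largest value of this bound.

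**Corollary 2** *Suppose every edge $k\to i$ has $|W_{ik}|/|W_{\cdot k}|\ge\beta>4d$. Normalizing the columns of $\hat W$ and keeping the off-diagonal entries of modulus at least $\beta/2$ recovers the DAG exactly.*

**Proof:** Since $\hat W-W=\Delta W$, each normalized column moves by at most $2d$. ■

## 5 Conclusion

Under (A1)–(A3), with known second moments of the factors, a small fraction $\varepsilon$ of arbitrary outliers causes total error of nearly order $\varepsilon$ in a linear causal model of any size. This accuracy is attainable in polynomial time if the estimate may contain weak cycles. We have not optimized the polynomial or logarithmic exponents. Whether an efficient algorithm can remove the logarithm is open.

## A Proofs for Causal Inference

Write $n=D+m$ and $\ell=\log(1/\varepsilon)$.

### A.1 Tools

**Moments.** For martingale differences $y_j$ and $p\ge2$, one has $\|\sum y_j\|_p^2\le(p-1)\sum\|y_j\|_p^2$ [Rio, 2009]. Group terms by their largest index and induct. For centered variables $f_{s,i}(e_i)$, this gives

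$$\Big\|\sum_{i_1<\dots<i_k}a_{i_1\dots i_k}\prod_{s=1}^kf_{s,i_s}(e_{i_s})\Big\|_p\le p^{k/2}\,|a|\prod_{s=1}^k\max_i\|f_{s,i}(e_i)\|_p. \tag{3}$$

Minkowski's inequality gives $\|\,|y|\,\|_p\le(\sum_i\|y_i\|_p^2)^{1/2}$ for a random vector $y$. Hence, for fixed $p$, the $L^p$ norms of $|Me|$, $|Mh(e)|$ and $|MG|$ are $O(\|M\|_F)$. If $\delta_i$ is the norm of row $i$ of $(\Delta,S)$, then $\|z_i\|_p=O(\delta_i)$ and $\|\,|z|\,\|_p=O(\delta)$.

Suppose $\|f_0\|_p\le Cp^a$ for all $p\ge2$, with $a\le6$. Use $(|f_0|-L)_+^2\le|f_0|^p/L^{p-2}$ with $p=2\ell$. For $L=C'\ell^a$ and any $f$, we obtain

$$\mathbb E(|f|-L)_+^2\le2\varepsilon+2\|f-f_0\|_2^2. \tag{4}$$

**The clean sample.** Let $\mathbb E_N$ average over the records before corruption. Let $\mathcal F$ be the polynomials in $(e,G)$ of degree at most six, with coefficients bounded by $(2n)^{C_0}$ for a large constant $C_0$. With probability 0.99, for all $f\in\mathcal F$ and $L\ge0$,

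$$|(\mathbb E_N-\mathbb E)f|\le\varepsilon,\qquad|(\mathbb E_N-\mathbb E)(|f|-L)_+^2|\le\varepsilon. \tag{5}$$

Indeed, $\mathcal F$ has an envelope $V$ with $\mathbb EV^4\le(2n)^C$. For a suitable $V_0=\mathrm{poly}(n/\varepsilon)$, Markov's inequality makes the contribution of $\{V>V_0\}$ at most $\varepsilon/2$. On the complement, the functions are bounded by $V_0^2$. Their superlevel sets are unions of at most two halfspaces in the space of monomials, so their VC dimension is polynomial in $n$. The VC inequality now gives (5).

We work on this event. Every unit projection of a statistic below, centered or not, belongs to $\mathcal F$. Reusing the sample is therefore legitimate.

**Robust means.** We use the following result [Diakonikolas *et al.*, 2017; Steinhardt *et al.*, 2018; Diakonikolas and Kane, 2023, Chapter 2]. Suppose a finite set of vectors has empirical covariance at most $\sigma^2I$, and $\varepsilon$ is below an absolute constant. Given $\sigma$ and any ε-corruption of the set, a polynomial-time *filter* returns its mean up to Euclidean error $O(\sigma\sqrt\varepsilon)$. By (5), it estimates the expectation of each of our statistics with bounded covariance up to $C\sqrt\varepsilon$.

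The next lemma is a form of the standard argument for a known covariance.

**Lemma 2** *Let the unit projections $f=v^TT$ of a statistic $T$ lie in $\mathcal F$. Suppose that $\mathbb E(|f|-L)_+^2\le\nu$ for all of them, with $L\ge1$ and $\nu\ge\varepsilon$. Given $\Sigma_0$ with $\|\mathbb ETT^T-\Sigma_0\|\le\nu$, one can estimate $\mathbb ET$ up to $C(\varepsilon L+\sqrt{\varepsilon\nu})$ in polynomial time.*

**Proof:** Let $\tilde T_t$ be the observed values. By semidefinite programming, find $w\in[0,1]^N$ with

$$\tfrac1N\sum_t w_t\ge1-\varepsilon,\qquad\tfrac1N\sum_t w_t\tilde T_t\tilde T_t^T\preceq\Sigma_0+3\nu I.$$

The indicator of the unaltered records is feasible. Return $\frac1N\sum_t w_t\tilde T_t$.

Let $w'$ equal $w$ on unaltered records and zero elsewhere, so that $\mathbb E_N(1-w')\le2\varepsilon$. From $f^2\le2L^2+2(|f|-L)_+^2$ and (5),

$$\mathbb E_N(1-w')f^2\le q:=4\varepsilon L^2+4\nu.$$

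Thus $|\mathbb E_N(1-w')f|\le\sqrt{2\varepsilon q}$, and $\mathbb E_Nw'f^2\ge v^T\Sigma_0v-2\nu-q$. The altered records consequently contribute at most $5\nu+q$ to the weighted second moment in direction $v$. By Cauchy–Schwarz, they contribute at most $\sqrt{\varepsilon(5\nu+q)}$ to the mean. Add these errors and use (5). ■

### A.2 Proof of Lemma 1

A unit projection of $T(r)$ has the form

$$h(r)^TMr+\sum_ia_i(r_i^2-1)+r^TM'G,$$

where $M$ has zero diagonal and $\|M\|_F,|a|,\|M'\|_F\le1$. At $r=e$, inequality (3) gives the bound $Cp^5$. For the last term we apply it conditionally on $G$.

Write $y=h(r)-h(e)$. Then $y_i=h'(e_i)z_i+y_i'$, where $y_i'=3e_iz_i^2+z_i^3$. We have $\|y_i\|_4\le C\delta_i$ and $\|y_i'\|_4\le C\delta_i^2$. Hence $\|\,|y|\,\|_4\le C\delta$ and $\|\,|y'|\,\|_4\le C\delta^2$. The change in the projection is

$$y^TMe+h(e)^TMz+y^TMz+\sum_ia_i(2e_iz_i+z_i^2)+z^TM'G.$$

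By Cauchy–Schwarz and the bounds after (3), its $L^2$ norm is at most $C\delta$. Its part that is nonlinear in $z$ is $y'^TMe+y^TMz+\sum_i a_iz_i^2$, which has $L^2$ norm at most $C\delta^2$.

For the linear part, note that $\mathbb Eh'(e_i)=0$ and $\mathbb Ee_ih(e_i)=\kappa_i$. For $i\ne k$, this gives

$$\mathbb E[h'(e_i)z_ie_k]=0,\qquad\mathbb E[h(e_i)z_k]=\kappa_i\Delta_{ki}.$$

Also $\mathbb E[2e_iz_i]=2\Delta_{ii}$ and $\mathbb E[zG^T]=S\,\mathbb EGG^T$. This proves the expansion of the mean.

The stated covariance entries follow from independence. Every other product of two coordinates of $T(e)$ is odd in some $e_i$ or has an independent centered factor. Its mean is therefore zero. ■

### A.3 Proof of Theorem 3

Put $\eta=C(\sqrt\varepsilon+\omega)$, a small constant.

**Step 1: whitening.** Let $\Sigma=AA^T$. Start from $\Sigma_1=\lambda^2I$ and $\Gamma_1=0$. In round $t$, form

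$$r=\Sigma_t^{-1/2}(X-\Gamma_tG)=Re+SG.$$

We maintain $\|R\|\le1$ and $\|S\|_F\le1$.

The statistic $(rr^T,rG^T)$ has bounded covariance. To see this, expand a unit projection. The quadratic form in $e$ has bounded variance by (3). The mixed term is $e^TM'G$ with $\|M'\|_F\le C$. The remaining terms are bounded by $|SG|^2+|SG||MG|$ for some $M$ with $\|M\|_F\le1$.

Its mean is $(RR^T+S\,\mathbb E[GG^T]S^T,\ S\,\mathbb EGG^T)$. Apply the filter, call the second block $\hat S$, and subtract $\hat S\hat S^T$ from the symmetrized first block to get $\hat H$. For a suitable constant in $\eta$,

$$\|\hat S-S\|_F\le\eta,\qquad\|\hat H-RR^T\|_F\le\eta.$$

Update

$$\Gamma_{t+1}=\Gamma_t+\Sigma_t^{1/2}\hat S,\qquad\Sigma_{t+1}=\Sigma_t^{1/2}(\hat H+2\eta I)\Sigma_t^{1/2}.$$

Then

$$\Sigma+\eta\Sigma_t\preceq\Sigma_{t+1}\preceq\Sigma+3\eta\Sigma_t.$$

The left inequality preserves $\|R\|\le1$ and makes the next $\|S\|_F$ at most $\eta/\sqrt\eta\le1$. The right inequality gives $\Sigma_t\preceq2\Sigma$ after $O(1+\log\lambda)$ rounds.

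In that round $RR^T\succeq I/2$. Replace $r$ by $\hat H^{-1/2}(r-\hat SG)$. The new coefficients satisfy $\|RR^T-I\|_F+\|S\|_F\le C\eta$. By polar decomposition,

$$r=O(e+z),\qquad O\text{ orthogonal},\quad z\text{ of size at most }C\eta.$$

**Step 2: rotation.** Define the Hermite tensors by $e^{t^Tx-|t|^2/2}=\sum_k\langle H_k(x),t^{\otimes k}\rangle/k!$. They commute with orthogonal maps, and

$$H_4(e+z)=\sum_{j=0}^4\binom4j\mathrm{Sym}\big(H_{4-j}(e)\otimes z^{\otimes j}\big). \tag{6}$$

The entries of $H_k(e)$ are products of univariate Hermite polynomials in distinct coordinates. Those of degrees one to three are centered, and that of degree four has mean $\kappa_i$. By (3), $\|\langle M,H_k(e)-\mathbb EH_k(e)\rangle\|_4\le C\|M\|_F$ for $k\le4$.

Let $M$ be a symmetric four-tensor of unit norm, and let brackets denote contraction. A term of (6) with $j\ge1$ contributes at most $\|M[H_{4-j}(e)]\|_F|z|^j$, up to a constant. Applying the preceding bound to each slice of $M$ shows that this has $L^2$ norm at most $C\eta$.

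So $H_4(r)$ has bounded covariance, and its mean is within $C\eta$ of $\mathcal K=\sum_i\kappa_io_i^{\otimes4}$, where $o_i$ are the columns of $O$. After symmetrization, the filter returns

$$\hat{\mathcal K}=\mathcal K+\mathcal N,\qquad\|\mathcal N\|_F\le C\eta.$$

*Finding the components.* Draw a standard Gaussian matrix $\Xi$. Take a unit eigenvector of $\hat{\mathcal K}[\Xi]$ whose eigenvalue has largest modulus. The variables $\zeta_k=o_k^T\Xi o_k$ are independent standard normals.

Fix $i$ and write $\Xi=\zeta_io_io_i^T+\Xi'$. With probability at least $1/2$,

$$\max_{k\ne i}|\zeta_k|\le\sqrt{2\log(8D)}\quad\text{and}\quad\|\mathcal N[\Xi']\|_F\le2\|\mathcal N\|_F.$$

Independently, with probability at least $(2D)^{-C}$, we have $|\kappa_i\zeta_i|\ge2\max_k|\kappa_k|\sqrt{2\log(8D)}$. Then $\kappa_i\zeta_i$ is at least twice as large in modulus as the other eigenvalues of $\mathcal K[\Xi]$, and $\|\mathcal N[\Xi]\|\le C\eta|\kappa_i\zeta_i|$. By the Davis–Kahan theorem, the eigenvector is within $C\eta$ of $\pm o_i$. Polynomially many draws cover every $i$ with probability 0.99.

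For a candidate $v$, put $\theta=\langle\hat{\mathcal K},v^{\otimes4}\rangle$. Keep $v$ if

$$|\theta|\ge\gamma/2\quad\text{and}\quad\|\hat{\mathcal K}[vv^T]-\theta vv^T\|_F\le C_1\eta.$$

For a large constant $C_1$, the good candidates pass. Conversely, $\mathcal K[vv^T]$ is diagonal in the basis $(o_k)$. The off-diagonal part of the test therefore gives $1-\sum_k(o_k^Tv)^4\le C\eta^2$, so every kept vector is within $C\eta$ of some $\pm o_k$. The kept vectors form $D$ separated clusters up to sign. Choose one from each.

*Summing the errors.* Apply the iteration $v\mapsto\hat{\mathcal K}[v^{\otimes3}]/|\hat{\mathcal K}[v^{\otimes3}]|$. Put $\nu_i=|\mathcal N[o_i^{\otimes3}]|$, and let $s\le C\eta$ be the distance from $v$ to $\pm o_i$. The component of $\mathcal K[v^{\otimes3}]$ along $o_i$ has modulus at least $\gamma/2$, and the rest has norm at most $Cs^3$. Also $|\mathcal N[v^{\otimes3}]|\le\nu_i+C\eta s$. The next distance is thus at most $s/2+C\nu_i$.

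After $O(\log 2D)$ iterations, the distance is at most $C\nu_i+C\eta/\sqrt D$. Since the $o_i^{\otimes3}$ are orthonormal, $\sum_i\nu_i^2\le\|\mathcal N\|_F^2$. The matrix $U$ of final vectors is therefore within Frobenius distance $C\eta$ of $O$, up to order and signs.

Replace $r$ by $U^Tr$, and relabel the noises accordingly. Now $r=e+z$ with $z$ of size at most $C\eta$.

**Step 3: refinement.** Let $\bar\delta$ be the current known bound on the size of $z$. Estimate $\mathbb Ee_i^j$, for $j=4,6$, by the observed average of $\min(r_i^j,2L')$, where $L'=C\ell^6$.

Corruption changes this average by at most $2\varepsilon L'$. Clipping is controlled by (4), (5) and the inequality $(f-2L')_+\le(f-L')_+^2$. Since $\|r_i^j-e_i^j\|_2\le C\bar\delta$, each estimate has error at most $C(\bar\delta+\varepsilon\ell^6)$.

Insert these estimates into the blocks of Lemma 1, with $I$ in place of $\mathbb EGG^T$, to form $\Sigma_0$. The operator norm of a block diagonal matrix is the largest norm of its blocks. So, by Lemma 1 and (4), Lemma 2 applies to $T(r)$ with

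$$L=C\ell^5,\qquad\nu=C(\bar\delta+\omega+\varepsilon\ell^6).$$

Invert $\mathcal J$ on the resulting mean, using the estimated $\kappa_i$. This gives $(\hat\Delta,\hat S)$ at Frobenius distance at most

$$C\big(\varepsilon\ell^5+\sqrt{\varepsilon\omega}+\sqrt{\varepsilon\bar\delta}\big)+C\bar\delta(\bar\delta+\omega+\varepsilon\ell^6)$$

from $(\Delta,S)$. Replace $r$ by

$$r-\hat\Delta r-\hat SG=e+(\Delta-\hat\Delta)e+(S-\hat S)G-\hat\Delta z.$$

We have $C\sqrt{\varepsilon\bar\delta}\le\bar\delta/8+2C^2\varepsilon$, and $\bar\delta$, $\omega$, $\varepsilon\ell^6$ and $\|\hat\Delta\|$ are small. The new size is therefore at most

$$\bar\delta/2+C(\varepsilon\ell^5+\sqrt{\varepsilon\omega}).$$

After $O(\ell)$ rounds, part 1 follows.

**Step 4: assignment.** We have $\hat WA=\Pi(I+\Delta)$ for a signed permutation matrix $\Pi$, with $\|\Delta\|\le1/(16\rho)$. Put $\hat A=\hat W^{-1}$. Row $i$ of $\hat A\Pi=A(I+\Delta)^{-1}$ is within $|A_i|/(8\rho)$ of $A_i$.

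Join variable $i$ to residual $l$ when $|\hat A_{il}|\ge|\hat A_i|/(2\rho)$. Since $A_{ii}=b_i\ge|A_i|/\rho$, every correct pair is joined. No pair corresponding to a zero of $A$ is joined. In a causal order $A$ is triangular, so its support has only one perfect matching. Our bipartite graph thus has a unique perfect matching, and it is the correct one. Making the matched entries positive fixes the signs. ■

## B Proof of Robust Identifiability

**Upper bound.** We may assume $d\le1/2$. Under the first model, the residuals of the second are $e+z$. The Kullback–Leibler divergence is

$$\mathrm{KL}=\sum_i\big(\sqrt2\,\mathbb E|e_i+z_i|-1\big)-\log\det(I+\Delta).$$

A Laplace variable $Y$ of scale $s$ satisfies $\mathbb E|Y+u|=|u|+se^{-|u|/s}\le s+u^2/(2s)$. Apply this to $Y=(1+\Delta_{ii})e_i$, conditionally on the rest of $z_i$. The $i$-th summand is at most $\Delta_{ii}+2\delta_i^2$.

The power series of the logarithm gives $-\log\det(I+\Delta)\le-\mathrm{tr}\,\Delta+\|\Delta\|_F^2$. So $\mathrm{KL}\le3d^2$, and Pinsker's inequality gives $\mathrm{TV}\le2d$.

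**Lower bound.** It suffices to show that $d\le C\,\mathrm{TV}$ whenever $\mathrm{TV}\le c/\rho$. Fix a small constant $\varepsilon$, and take $c\le\varepsilon/100$. With probability 0.99, a sample of the second model is an ε-corruption of a coupled sample of the first.

By part 1 of Theorem 3, some output is close to both systems up to signed permutations. As linear functions of $(X,G)$, their residuals therefore satisfy

$$e'=\Pi(e+z),$$

where $\Pi$ is a signed permutation and the size $\delta$ of $z$ is below any prescribed constant.

The pair $(\Pi^Te',G)$ has the law of $(e+z,G)$ under the first model, and that of $(e,G)$ under the second. Assume $\delta>0$, and let $v$ be the unit vector along $\mathcal J(\Delta,S)$. Put $f_0=v^TT(e)$ and $f_1=v^TT(e+z)$. Lemma 1 gives

$$\mathbb E(f_1-f_0)\ge c\delta,\qquad\|f_1-f_0\|_2\le C\delta,\qquad\|f_0\|_2,\|f_1\|_2\le C.$$

Let $\psi$ clip to $[-L,L]$. The function $t-\psi(t)$ is 1-Lipschitz and vanishes on that interval. Clipping therefore changes the difference of means by at most

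$$\mathbb E\big[\,|f_1-f_0|\,\mathbf 1\{\max(|f_0|,|f_1|)>L\}\big]\le C\delta/L.$$

For a large constant $L$, we get $c\delta/2\le\mathbb E\psi(f_1)-\mathbb E\psi(f_0)\le2L\,\mathrm{TV}$. Thus $\delta\le C\,\mathrm{TV}\le1/(16\rho)$.

Apply Step 4 to the mixing matrix $A'$ of the second model. Its unique matching is the one given by $\Pi$. By (A3), the identity is also a matching, and its entries are positive. Hence $\Pi=I$ and $d=\delta\le C\,\mathrm{TV}$. ■

## C Proof of Theorem 2

Let $U_0$ be zero with probability $1/4$ and Laplace of scale one otherwise. Let $E_1$ and $E_2$ be independent Laplace variables of scales $1/2$ and $1$. Then $U_0+E_1$ is Laplace of scale one, because

$$\Big(\frac14+\frac{3}{4(1+t^2)}\Big)\frac1{1+t^2/4}=\frac1{1+t^2}.$$

Round $U_0$ toward zero onto a finite grid $\{0,u_1,\dots,u_J\}$ to obtain $U$. Encode it by $Y_j=\mathbf 1\{U=u_j\}$. For finitely many thresholds $t_l$, put $Z_l=\mathbf 1\{P>t_l\}$. We first define two idealized models.

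* **Model I:** Draw $U$, set $P=U+E_1$, and compute $Z$.
* **Model II:** Draw $P$ from the Laplace law of scale one and compute $Z$. Then draw $U$ from its Model I conditional law given $Z$.

In both, set $Q=-\mathrm{sign}(U)+E_2$, which is linear in $Y$. In Model I the price has no effect on $Q$.

As the grid becomes finer and wider, the Model I law of $P$ converges in total variation to the Laplace law. Also

$$\mathbb E[\mathrm{sign}(U)\,\mathrm{sign}(P)]\to\tfrac34\big(1-\tfrac13\big)=\tfrac12.$$

Fix such a grid and refine the thresholds. By martingale convergence, the law of $U$ given $Z$ converges in mean to its law given $P$. The two models can thus be made arbitrarily close.

In Model II the price is a root, so conditioning on it is the same as intervening. There,

$$\mathbb E[Q\mid P<0]-\mathbb E[Q\mid P>0]=2\,\mathbb E[\mathrm{sign}(U)\,\mathrm{sign}(P)],$$

which is arbitrarily close to one. Since $\mathbb EU^2\le3/2$, the variance of each continuous variable in either model is at most four times that of its noise.

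It remains to make the binary equations logistic. Give $Z_l$ the log-odds $a(P-t_l)$. Give $Y_j$ the log-odds $g_j-a\sum_{k<j}Y_k$, where $g_j$ is the required log-odds of $Y_j=1$ when the earlier $Y_k$ vanish.

In Model I, $g_j$ is a constant. In Model II, it is a finite function of the threshold cell containing $P$, and every such function is affine in $Z$. As $a\to\infty$, both laws converge in total variation to the idealized ones. The means and variances above converge too, because $Y$ takes finitely many values. A large finite $a$ gives all three properties. ■
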